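\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\kset}{\kappa_{\mathrm{set}}}
\newcommand{\lG}{\ell_{\mathrm{GSBR}}}

\title{The Price of Improvement: Tight Lower Bounds for\\
Geometric Support Behavior Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A behavior regularizer puts a price on improving a base policy. Geometric Support Behavior Regularization (GSBR) charges the squared distance to a union of balls around $N$ sampled reference actions, and its existing analysis concerns a single step. We study what must be paid over an episode. In a deterministic task, an unrestricted actor that sees the references can turn a success probability $p$ into certain success at expected penalty at most $\kappa\log(1/p)$, whatever the horizon. Here $\kappa$ is a transport--entropy constant, and some tasks force this rate. Our main result determines $\kappa$ within a factor of $16$ for every base policy, every $N\ge2$, and every continuous penalty that vanishes at the references. Up to that factor, the hardest tasks simply count how often the action falls in one set.

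Two consequences follow. First, if the support has diameter at most $D$ and every $r$-ball centered in it has mass at least $\lambda\le1/2$, the worst-case $\kappa$ of GSBR has order $r^2/\log N+D^2(1-\lambda)^N/\log\min\{N,1/\lambda\}$. No continuous radius rule that vanishes on coincident references improves this order. Second, for a base policy with a density and radius zero, the one-reference constant equals the two-reference constant plus the Poincar\'e constant, up to universal factors. This characterizes Talagrand's quadratic transport inequality by a spectral gap and the growth of sets, extending Gozlan's criterion from the line to every dimension with dimension-free constants.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is often used to make a pretrained policy reliable. The base policy succeeds some of the time, and fine-tuning should make it succeed all of the time while staying close to behavior that it could have produced. GSBR \citep{xu2026} measures closeness geometrically. At each state it draws $N$ reference actions from the base policy, shows them to the actor, and charges the squared distance to a union of balls around them. Ideally, actions in the base policy's support would be free. With finitely many references they are not, and the charges accumulate along a trajectory. We ask: \textit{how much penalty must an actor pay to make a base policy reliable, and how far can more references or a better radius reduce it?}

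Theorem 4.1 of \citet{xu2026} gives a first answer. For a fixed action and a fixed radius $r$, the expected gap between the sampled and ideal penalties is at most
\begin{equation}
2Dr+D^2(1-\lambda_r)^N,
\label{eq:source}
\end{equation}
where $D$ is the diameter of the action space and $\lambda_r$ is the least mass of an $r$-ball centered in the support. Summed over an episode, this bound grows linearly with the horizon, even if the base policy hardly needs improving. It does not use the fact that the actor sees the references. It also treats $N=1$ like any other value, although GSBR was designed to overcome the limits of single-reference regularizers.

We measure the penalty per nat of improvement, and call the worst-case ratio the \emph{price}. Our key observation is that a second reference changes the structure of this quantity. Choosing the better of two independent draws gives a first-order gain in value for free. That gain absorbs the second-order effects which make transport inequalities hard to characterize. What remains can be read off from one set of actions at a time.

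Our contributions are (1) a lower bound on the price, given by explicit counting tasks, that is tight within a factor of $16$ for every base policy and every continuous penalty vanishing at $N\ge2$ references; (2) the worst-case price in the parameters of \eqref{eq:source}, up to universal factors, with a lower bound covering every continuous radius rule that vanishes on coincident references; and (3) for base policies with a density, formulas up to universal factors for the prices with one and two references at radius zero. The two formulas differ by the Poincar\'e constant, which is large precisely when the base policy has a bottleneck. The formula for one reference is a dimension-free characterization of Talagrand's inequality $T_2$.

\section{Related Work}

\paragraph{Behavior constraints for RL.}
Flow Q-learning \citep{park2025} and the RLT baseline of \citet{xu2026} charge the squared distance to one paired sample. Best-of-$N$ methods \citep{ghasemipour2021} only allow the sampled actions. GSBR lies between the two. The analysis of \citet{xu2026} gives one-step upper bounds and consistency as $N\to\infty$. Our bounds are two-sided, apply to whole trajectories, and hold at each fixed $N$.

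\paragraph{Control by several points.}
The closest work is Chapter 3 of \citet{talagrand1995}. It shows that approximating a point of a product space by two or more control points gives concentration independent of the number of coordinates. For the Hamming cost this already has the scale $1/\log N$, and \citet{dembo1997} gave a proof by transport. In Section 3.3, Talagrand allows general penalties that vanish at the control points, under an exponential-moment condition on subsets of one coordinate. The principle that sets can suffice once there are two points is therefore his. His control points, however, are chosen jointly and with hindsight from prescribed sets. Our references are independent draws that the actor cannot choose, and both the factor $(1-\lambda)^N$ and the law of the GSBR radius come from that independence. We determine the optimal constant for this problem, for each measure and penalty, within a factor that does not depend on $N$.

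\paragraph{Transport--entropy inequalities.}
We pass from one step to many by the coupling method of \citet{marton1996}, and back by the large-deviation method of \citet{gozlan2009}. \citet{etesami2020} study online steering with one sample per step and Hamming cost. Our main proof works with the dual formulation of \citet{bobkov1999}.

\paragraph{Criteria for $T_2$.}
The inequality $W_2^2\le\kappa\,\KL$ \citep{talagrand1996} implies a Poincar\'e inequality \citep{otto2000,bobkov2001}. \citet{cattiaux2006} obtained a converse for bounded densities and used truncation to find sufficient conditions. We use truncation in the same spirit. \citet{gozlan2011} showed that $T_2$ is equivalent to a logarithmic Sobolev inequality restricted to semiconvex functions. On the line, \citet{gozlan2012} showed that it is equivalent to a Poincar\'e inequality together with Gaussian decay of ratios of tail probabilities. Theorem~\ref{thm:t2} extends this last criterion to $\R^d$. We are not aware of an earlier extension.

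\section{Preliminaries}

\paragraph{References and penalties.}
Actions lie in $\R^d$. At a given state we write $\pi=\pi_\beta(\cdot\mid s)$ for the base policy and $\B=(b_1,\dots,b_N)\sim\pi^N$ for the references, which are drawn afresh at each step. A \emph{penalty} is a continuous function $\ell(a,\B)\ge0$ with $\ell(b_i,\B)=0$ for all $i$. The main examples are
\[
\ell_N(a,\B)=\min_{i\le N}\|a-b_i\|^2,
\qquad
\lG(a,\B)=\Big[\min_{i\le N}\|a-b_i\|-r_\B\Big]_+^2 .
\]
In the second, $N\ge2$ and $r_\B$ is the $q$-quantile of the distances $u_i=\min_{j\ne i}\|b_i-b_j\|$. The variant with one radius per action dimension, used by \citet{xu2026} on LIBERO, is also a penalty.

\paragraph{Tasks and actors.}
A \emph{task} is a Markov decision process (MDP) with finite horizon $T$, a fixed initial state, deterministic transitions, and a set of successful terminal states. The state includes the time. We write $p$ for the success probability of the base policy. In a \emph{counting task}, an episode succeeds when at least a prescribed number of its actions lie in a fixed closed set. An \emph{actor} is any Markov kernel from $(s,\B)$ to actions.

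\paragraph{The price of a penalty.}
The least expected penalty at which an actor can produce an action law $\nu$ is
\[
\cost(\nu)=\inf\big\{\E\,\ell(a,\B):\ a\sim\nu,\ \B\sim\pi^N\big\},
\]
where the infimum is over couplings. The \emph{price} $\kappa(\pi,\ell)\in[0,\infty]$ is the least constant such that
\[
\cost(\nu)\le\kappa(\pi,\ell)\,\KL(\nu\|\pi)
\qquad\text{whenever }0<\KL(\nu\|\pi)<\infty .
\]
Note that $\cost(\pi)=0$. By Kantorovich duality \citep[Theorem 5.10]{villani2009}, the infimum is attained and
\begin{equation}
\cost(\nu)=\sup_{Q}\Big\{\int Q\,d\nu-\E\,Q^\ell(\B)\Big\},
\qquad Q^\ell(\B)=\sup_a\{Q(a)-\ell(a,\B)\},
\label{eq:dual}
\end{equation}
where $Q$ ranges over bounded continuous functions.

\paragraph{Notation.}
For a closed set $A$, let $A^r=\{x:\operatorname{dist}(x,A)\le r\}$ and $\ell(A,\B)=\inf_{a\in A}\ell(a,\B)$. Let $\lambda_r$ be the infimum of $\pi(\{x\}^r)$ over $x$ in the support of $\pi$. We write $\kl(u\|w)$ for the relative entropy between Bernoulli laws with means $u$ and $w$. Logarithms are natural.

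\section{The Price of Geometric Support Regularization}

Section~\ref{sec:count} builds lower bounds from counting tasks and shows that they are tight. Section~\ref{sec:minimax} evaluates them in the setting of \eqref{eq:source}. Section~\ref{sec:two} compares one reference with two. The proofs are in the appendix.

\subsection{Counting tasks are the hardest tasks}
\label{sec:count}

Let $H_A(t)=\Pr(\ell(A,\B)\le t)$. An actor that plays in $A$ with probability $u$ pays more than $t$ with probability at least $u-H_A(t)$. On the other hand, raising the mass of $A$ to $u$ takes only $\kl(u\|\pi(A))$ nats. This suggests the lower bound
\begin{equation}
\kset(\pi,\ell)=\sup_{\substack{A\text{ closed}\\ 0<\pi(A)<u\le1}}
\frac{\int_0^\infty[u-H_A(t)]_+\,dt}{\kl(u\|\pi(A))},
\label{eq:kset}
\end{equation}
where an empty supremum is zero. The following proposition, proved by the methods of Marton and Gozlan, translates both constants into statements about episodes.

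\begin{proposition}[Meaning of the price]
\label{prop:meaning}
Let $N\ge1$, let $\ell$ be a penalty, and let $0\le k<\infty$.
\begin{enumerate}
\item[(a)] Suppose a task has $p>0$ and $\kappa(\pi_\beta(\cdot\mid s),\ell)\le k$ at every state. Then some actor succeeds almost surely, plays only in the support of the base policy, and has $\E\sum_t\ell(a_t,\B_t)\le k\log(1/p)$.
\item[(b)] Suppose $k<\kappa(\pi,\ell)$. For all large $T$ there is a task of horizon $T$ with base policy $\pi$ at every state, such that $0<p_T\to0$ and the following holds. With probability tending to one over the references, every successful action sequence has
\[
\sum_{t}\ell(a_t,\B_t)\ge k\log(1/p_T).
\]
\item[(c)] We have $\kset\le\kappa$. If $k<\kset(\pi,\ell)$, the tasks in (b) can be taken to be counting tasks.
\end{enumerate}
\end{proposition}

The actor in (a) has zero ideal penalty, so what it pays is exactly the accumulated approximation error. The lower bound in (b) holds even for an actor that sees all future references. Our main theorem says that little is lost by restricting to counting tasks.

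\begin{theorem}[Tightness for every base policy]
\label{thm:main}
For every $N\ge2$, every probability measure $\pi$ on $\R^d$, and every penalty $\ell$,
\[
\kset(\pi,\ell)\le\kappa(\pi,\ell)\le16\,\kset(\pi,\ell).
\]
\end{theorem}

The assumption $N\ge2$ is necessary. Take $N=1$, $\ell(a,b)=|a-b|$, and $\pi$ uniform on $[0,1]$. Then $H_A(t)\ge\min\{1,\pi(A)+t\}$ whenever $\pi(A)>0$, so Pinsker's inequality gives $\kset\le1/4$. But the density $1+\delta(2a-1)$ shifts the mean by $\delta/6$ and has relative entropy at most $\delta^2/3$. Hence $\kappa=\infty$.

\paragraph{Return guarantee.}
The price also controls exact solutions of the GSBR training objective. Consider a $\gamma$-discounted MDP with bounded rewards and possibly stochastic transitions, whose price is at most $k$ at every state. Suppose the critic $Q$ is the actor's action-value function, and the actor maximizes $\E[Q-\alpha\ell]$ at every state among all actors. Comparing with an optimal coupling, the actor's value satisfies
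\[
V(s)\ge\int Q(s,a)\,\mu(da\mid s)-\alpha k\,\KL\big(\mu(\cdot\mid s)\|\pi_\beta(\cdot\mid s)\big)
\]
for every policy $\mu$ with finite relative entropy at each state. Iterating this inequality shows that the actor's return is at least the KL-regularized return of $\mu$ at temperature $\alpha k$.

\subsection{The best possible approximation guarantee}
\label{sec:minimax}

For $0<\theta\le1/2$ define
\[
g_N(\theta)=\frac{(1-\theta)^N}{\log\min\{N,1/\theta\}} .
\]
Set $g_N(0)=1/\log N$, and $g_N(\theta)=g_N(1/2)$ for $\theta>1/2$.

\begin{theorem}[Worst-case price]
\label{thm:minimax}
Let $N\ge2$, $d\ge1$, $0<r\le D$, and $0<\lambda\le1/2$. Let $\mathcal P$ be the class of base policies on $\R^d$ with a continuous density, support of diameter at most $D$, and $\lambda_r\ge\lambda$. Put
\[
R=\frac{r^2}{\log N}+\frac{D^2(1-\lambda)^N}{\log\min\{N,1/\lambda\}} .
\]
\begin{enumerate}
\item[(a)] If a penalty satisfies $\ell(a,(b,\dots,b))\ge\|a-b\|^2$ for all $a,b$, then $\sup_{\pi\in\mathcal P}\kset(\pi,\ell)\ge R/8$.
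\item[(b)] If a penalty satisfies $\ell\le\ell_N$, then every $\pi$ with support of diameter at most $D$ has
\begin{equation}
\kappa(\pi,\ell)\le288\int_0^{D^2}g_N(\lambda_{\sqrt t})\,dt .
\label{eq:integral}
\end{equation}
In particular, $\sup_{\pi\in\mathcal P}\kappa(\pi,\ell)\le288R$.
\end{enumerate}
\end{theorem}

Both parts apply to $\lG$ at every quantile. They also apply if $r_\B$ is replaced by any continuous nonnegative radius that is zero when the references coincide. So the horizon in the summed version of \eqref{eq:source} can be replaced by $\log(1/p)$, and no redesign of the radius within this class gains more than a constant factor in the worst case. If modes of mass $1/N$ or less are allowed, the price has order $D^2/\log N$. In that regime, halving the rate means squaring the number of references.

\subsection{What the second reference removes}
\label{sec:two}

Write $\kappa_N=\kappa(\pi,\ell_N)$. The price of GSBR is at most $\kappa_2$, and $\kappa_1$ is the optimal constant in Talagrand's inequality $W_2^2(\nu,\pi)\le\kappa_1\KL(\nu\|\pi)$. Let $C_P\in[0,\infty]$ be the Poincar\'e constant, that is, the least constant with $\operatorname{Var}_\pi f\le C_P\int\|\nabla f\|^2d\pi$ for all bounded Lipschitz $f$. Define the growth constant
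\[
\Gamma=\sup\left\{\frac{r^2}{1+\log\big(\pi(A^r)/\pi(A)\big)}\ :\
A\text{ closed},\ r>0,\ \pi(A)>0,\ \pi(A^r)\le\tfrac12\right\}.
\]
Thus enlarging a set by $r$ multiplies its mass by at least $e^{r^2/\Gamma-1}$, until the mass exceeds one half. This condition imposes nothing at distances below $\sqrt\Gamma$, so it allows empty gaps between modes.

\begin{theorem}[One reference and two]
\label{thm:t2}
For every $d$ and every probability measure $\pi$ with a density on $\R^d$,
\[
\Gamma/7\le\kappa_2\le2^{12}\,\Gamma,
\qquad
\max\{\kappa_2,\,2C_P\}\le\kappa_1\le2\kappa_2+64\,C_P .
\]
In particular, $\pi$ satisfies $T_2$ if and only if $\Gamma+C_P<\infty$, and its optimal constant is $\Gamma+C_P$ up to universal factors.
\end{theorem}

\citet{xu2026} argue that single-reference regularizers resist changes in the relative frequencies of modes. Theorem~\ref{thm:t2} identifies this resistance as the term $C_P$, and shows that two references already remove it.

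\section{Worked Examples}

We use the theorems to answer three questions: (1) how large is the advantage over a single reference, (2) does it persist when the base policy has full support, and (3) how quickly can further references lower the price?

\paragraph{How large is the advantage over a single reference?}
Let $\pi$ have two modes of equal mass at distance $\Delta$ from each other, inside a set of diameter $D$. Take $T$ odd, and declare success when most actions lie in the first mode. Then $p=1/2$. With one reference per step, the number $S$ of references in the first mode is binomial. An actor that always succeeds pays at least $\Delta^2\,\E[T/2-S]_+$ under $\ell_1$, which has order $\Delta^2\sqrt T$. Under GSBR with any $N\ge2$, Proposition~\ref{prop:meaning} and \eqref{eq:integral} give an expected total of at most $288D^2$ for every $T$.

\paragraph{Does the advantage persist under full support?}
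Let $\pi$ be any mixture of Gaussians with covariance $\sigma^2I$ whose means lie in a set of diameter $\Delta$. Suppose $\pi(A^r)\le1/2$ and $r>\Delta$. Some component gives $A^r$ mass at most $1/2$. By translation, every component gives $A^{r-\Delta}$ mass at most $1/2$.

The Gaussian isoperimetric inequality \citep{borell1975} says that enlargement by $\rho$ increases $\Phi^{-1}(\text{mass})$ by at least $\rho/\sigma$, where $\Phi$ is the standard normal distribution function. Also $\Phi(-x-y)\le e^{-y^2/2}\Phi(-x)$ for $x,y\ge0$. Applying these facts to each component gives $\pi(A)\le e^{-(r-\Delta)^2/2\sigma^2}\pi(A^r)$. With $L=\log(\pi(A^r)/\pi(A))$, this says $r\le\Delta+\sigma\sqrt{2L}$, which also holds when $r\le\Delta$. By Cauchy--Schwarz, $\Gamma\le\Delta^2+2\sigma^2$. The price of GSBR is therefore $O(\Delta^2+\sigma^2)$, for any dimension and any mixture weights.

Now take two equal components centered at $\pm\Delta e_1/2$, and let $f$ be $4a_1/\Delta$ clipped to $[-1,1]$. The slab $|a_1|<\Delta/4$ has mass at most $\frac12e^{-\Delta^2/32\sigma^2}$. So $\operatorname{Var}_\pi f\ge1/2$ and $\int\|\nabla f\|^2d\pi\le8\Delta^{-2}e^{-\Delta^2/32\sigma^2}$. The single-reference price is exponentially large:
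\[
\kappa_1\ge2C_P\ge\tfrac18\Delta^2e^{\Delta^2/32\sigma^2}.
\]

\paragraph{How quickly can further references lower the price?}
Fix $q\in(0,1)$ and any $\pi$ with a continuous density and support of diameter $D<\infty$. At least $(1-q)N-1$ references have $u_i\ge r_\B$. The open balls of radius $r_\B/2$ around them are disjoint and lie in a ball of radius $3D/2$. For large $N$, comparing volumes gives
\[
r_\B\le\rho_N:=3D\big((1-q)N-1\big)^{-1/d}.
\]
Let $A$ be the ball of radius $\rho_N$ around a point of positive density, so that $\pi(A)$ has order $1/N$. With probability bounded away from zero, no reference lies within $3\rho_N$ of that point, and then $\lG(A,\B)\ge\rho_N^2$. Taking $u=1$ in \eqref{eq:kset} gives
\[
\kappa(\pi,\lG)\ge c(\pi,q)\,\frac{N^{-2/d}}{\log N}\qquad\text{for all large }N,
\]
with $c(\pi,q)>0$. This order is attained whenever $\lambda_r\ge c'r^d$ for some $c'>0$ and all $r\le D$. To see this, use \eqref{eq:integral} and the bound $g_N(\theta)\le2(e^{-N\theta}+e^{-\sqrt N})/\log N$, which holds for $N\ge4$ because $g_N$ is nonincreasing (Appendix~\ref{app:minimax}).

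\section{Conclusions}

With at least two references, counting tasks determine the price of improvement within a factor of $16$. For GSBR this gives a horizon-free counterpart of the original approximation guarantee, with a lower bound of the same order. The second reference removes the Poincar\'e constant from the price. Further references give only a logarithmic gain in the worst case, until they begin to cover the lightest modes.

Our upper bounds allow arbitrary actors that see the references, so they do not cover a fixed network class or deployment with the references dropped. Our lower bounds concern the penalty needed for success. They do not bound the return of a trained actor, which may choose to pay that penalty. The numerical constants are not optimized, and the best factor in Theorem~\ref{thm:main} remains open.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:meaning}}

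\begin{proof}
\emph{Part (a).} Let $v(s)$ be the success probability of the base policy from $s$, and let $s'$ denote the successor of $(s,a)$. Where $v(s)>0$, put
\[
\mu(da\mid s)=\frac{v(s')}{v(s)}\,\pi_\beta(da\mid s).
\]
The trajectory law of $\mu$ is that of the base policy conditioned on success. By the chain rule,
\[
\E_\mu\sum_t\KL\big(\mu(\cdot\mid s_t)\|\pi_\beta(\cdot\mid s_t)\big)=\log(1/p).
\]
At each state choose an optimal coupling of $\mu(\cdot\mid s)$ with the references. This can be done measurably in $s$ \citep[Corollary 5.22]{villani2009}. Let the actor draw $a$ from its conditional law given $\B$. Its states and actions have the same law as under $\mu$, and its expected penalty at each state is at most $k$ times the relative entropy there.

\emph{Part (b).} By \eqref{eq:dual}, there are $\nu$ with $K=\KL(\nu\|\pi)<\infty$ and a bounded $Q$ such that
\begin{equation}
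\delta:=\int Q\,d\nu-\E\,Q^\ell(\B)>kK.
\label{eq:witness}
\end{equation}
Choose $\eta>0$ with $\delta-2\eta>k(K+2\eta)$. Let the state record the time and the running sum of $Q(a_t)$. Declare success when
\[
\sum_{t=1}^TQ(a_t)\ge T\Big(\int Q\,d\nu-\eta\Big).
\]
Under $\nu^T$, the law of large numbers shows that, with probability tending to one, the episode succeeds and $\sum_t\log\frac{d\nu}{d\pi}(a_t)\le T(K+\eta)$. Changing measure gives $p_T\ge e^{-T(K+2\eta)}$ for large $T$. Since $Q^\ell(\B)\ge Q(b_1)$, we have $\int Q\,d\pi\le\int Q\,d\nu-\delta$, and hence $p_T\to0$.

The variables $Q^\ell(\B_t)$ are bounded and i.i.d. With probability tending to one, their sum is at most $T(\E Q^\ell+\eta)$. On that event every successful sequence satisfies
\[
\sum_t\ell(a_t,\B_t)\ge\sum_t\big(Q(a_t)-Q^\ell(\B_t)\big)\ge T(\delta-2\eta)\ge k\log(1/p_T).
\]

\emph{Part (c).} Let $k<\kset$, and choose $A,u$ whose ratio in \eqref{eq:kset} exceeds $k$. Put $\nu=u\,\pi(\cdot\mid A)+(1-u)\,\pi(\cdot\mid A^c)$, so that $K=\kl(u\|\pi(A))$. Because $H_A$ is nondecreasing, there is a finite $z>0$ with $\int_0^z(u-H_A(t))\,dt>kK$. For $Q=z\mathbf 1_A$ we have $Q^\ell=[z-\ell(A,\B)]_+$, whose mean is $\int_0^zH_A(t)\,dt$. So \eqref{eq:witness} holds, and the task in (b) is a counting task. Since $\ell\ge Q-Q^\ell$ pointwise, we also have $\cost(\nu)\ge\delta>kK$. Hence $\kappa\ge\kset$.
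\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Theorem~\ref{thm:main} restated:}
\textit{For $N\ge2$, every $\pi$, and every penalty $\ell$, we have $\kset\le\kappa\le16\kset$.}

\begin{proof}
The first inequality is Proposition~\ref{prop:meaning}(c). For the second, assume $\kset<\infty$ and fix a finite $k>\kset$.

\emph{Step 1: two consequences of the set condition.}
Let $A$ be closed with $w=\pi(A)>0$, and put $X_A=\ell(A,\B)/k$. For $w\le u\le1$,
\[
\int_0^\infty[u-\Pr(X_A\le x)]_+\,dx\le\kl(u\|w).
\]
For $u>w$ this follows from \eqref{eq:kset}. For $u=w$ the left side is zero, because $X_A=0$ when $b_1\in A$. Taking $u=1$ gives
\begin{equation}
\E X_A\le\log(1/w).
\label{eq:set1}
\end{equation}
For $z\ge0$ we also get $\E[z-X_A]_+=\int_0^z\Pr(X_A\le x)\,dx\ge uz-\kl(u\|w)$. Taking $u=we^z/(1-w+we^z)$ gives
\begin{equation}
\E[z-X_A]_+\ge\log\big(1+w(e^z-1)\big).
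\label{eq:set2}
\end{equation}

\emph{Step 2: reduction to one inequality.}
Let $Q$ be bounded and continuous with $\int e^Qd\pi=1$, and put
\[
M=\sup_a\Big\{Q(a)-\frac{\ell(a,\B)}{16k}\Big\}.
\]
This is a bounded random variable. It suffices to show $\E M\ge0$. Indeed, the entropy inequality gives $\int Q\,d\nu\le\KL(\nu\|\pi)$, so we would have $\int Q\,d\nu-\E M\le\KL(\nu\|\pi)$. The left side is unchanged when a constant is added to $Q$. Then \eqref{eq:dual}, applied to $\ell/(16k)$, yields $\cost(\nu)\le16k\,\KL(\nu\|\pi)$, and we let $k\downarrow\kset$.

Write $A_t=\{Q\ge t\}$. Since $\ell$ vanishes at $b_1$ and $b_2$, and by the definition of $X_{A_t}$,
\begin{equation}
M\ge\max\{Q(b_1),Q(b_2)\},
\qquad
M\ge t-X_{A_t}/16\quad\text{if }\pi(A_t)>0.
\label{eq:M}
\end{equation}
For $t>0$, let $G(t)=\pi(Q\ge t)$ and $F(t)=\pi(Q<-t)$. Let $\theta=\pi(Q\le0)$, so that $F\le\theta$ and $G\le1-\theta$. The positive and negative parts of $e^Q-1$ have the same mean, which is
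\[
I:=\int_0^\infty e^tG(t)\,dt=\int_0^\infty e^{-t}F(t)\,dt .
\]
If $G(t)\ge e^{-16t}$ for some $t>0$, then \eqref{eq:set1} and \eqref{eq:M} give $\E M\ge0$. We may therefore assume that $G(t)<e^{-16t}$ for all $t>0$. In particular, $I\le1/15$.

\emph{Step 3: the positive part of $M$.}
Put $W=\E[M]_+$ and $y=G(t)(e^{16t}-1)\in[0,1]$. By \eqref{eq:M} and \eqref{eq:set2} with $z=16t$,
\[
16W\ge\log(1+y)\ge y\log2 .
\]
This is trivially true if $G(t)=0$. The AM--GM inequality gives
\[
e^{16t}-1=(e^t-1)\sum_{j=0}^{15}e^{jt}\ge16(e^t-1)e^{15t/2}.
\]
Hence $(e^t-1)G(t)\le We^{-15t/2}/\log2$, and
\[
\int_0^\infty(e^t-1)G(t)\,dt\le\frac{2W}{15\log2}\le\frac W5 .
\]
Since $b_1$ and $b_2$ are independent, $\Pr(M\ge t)\ge G(t)(2-G(t))\ge(1+\theta)G(t)$. Thus $\int_0^\infty G\le W/(1+\theta)$. Adding the two bounds,
\begin{equation}
I\le\Big(\frac1{1+\theta}+\frac15\Big)W.
\label{eq:pos}
\end{equation}

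\emph{Step 4: the negative part of $M$.}
Since $F$ is nonincreasing, $(1-e^{-t})F(t)\le I$. For $0<t\le\log2$, independence then gives
\[
\Pr(M<-t)\le F(t)^2=e^{-t}F(t)^2+(1-e^{-t})F(t)^2
\le\theta e^{-t}F(t)+IF(t)\le(\theta+2I)e^{-t}F(t).
\]
The integral of $\Pr(M<-t)$ over this range is therefore at most $(\theta+\frac2{15})I$.

For the remaining range, note that $\pi(A_{-\log2})=1-F(\log2)\ge1-2I\ge13/15$. By \eqref{eq:M} and \eqref{eq:set1},
\[
\int_{\log2}^\infty\Pr(M<-t)\,dt\le\frac{\E X_{A_{-\log2}}}{16}
\le\frac1{16}\log\frac1{1-2I}\le\frac1{16}\cdot\frac{2I}{1-2I}\le\frac{15}{104}I .
\]
As $\frac2{15}+\frac{15}{104}<\frac3{10}$, we obtain $\E[-M]_+\le(\theta+\frac3{10})I$. Combining this with \eqref{eq:pos} and $\theta\le1$,
\[
\E[-M]_+\le\Big(\frac{\theta+3/10}{1+\theta}+\frac{\theta+3/10}{5}\Big)W\le(0.65+0.26)\,W\le W .
\]
Thus $\E M\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}
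\label{app:minimax}

The remaining proofs use one elementary estimate.

\begin{lemma}
\label{lem:kl}
Let $0<w<1$ and $2w-w^2\le u\le1$. If $w\le1/2$, then $u/w\ge3/2$ and $\kl(u\|w)\ge\frac u6\log\frac uw$. If $w>1/2$, then $\kl(u\|w)\ge(1-w)/7$.
\end{lemma}

\begin{proof}
In each case we apply $x\log(x/y)\ge x-y$ to one of the two terms of $\kl$. If $w\le1/2$, put $L=\log(u/w)\ge\log(3/2)$. Then $\kl(u\|w)\ge u(L-1+e^{-L})$. The function $(1-e^{-L})/L$ is decreasing and is below $5/6$ at $L=\log(3/2)$, which proves the claim. If $w>1/2$, put $y=(1-u)/(1-w)\le1/2$. Then
\[
\kl(u\|w)\ge(1-w)(1-y+y\log y)\ge(1-w)\frac{1-\log2}{2}\ge\frac{1-w}7. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
First, $g_N$ is nonincreasing. This is clear on $[0,1/N]$. On $[1/N,1/2]$ its logarithmic derivative is $-N/(1-\theta)+1/(\theta\log(1/\theta))$, which is nonpositive because $N\theta\ge1$ and $\log(1/\theta)\ge1-\theta$.

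\emph{Part (a).} Fix $\Delta\in\{r,D\}$, $\theta\in[1/N,1/2]$, and a small $\varepsilon>0$. Take two closed balls $A,A'$ of radius $\varepsilon$ whose centers are $\Delta-2\varepsilon$ apart, with the center of $A$ at the origin. Let $\pi$ have a continuous density with mass $\theta$ on $A$ and mass $1-\theta$ on $A'$. Its support has diameter at most $\Delta$.

With probability $(1-\theta)^N$ all references lie in $A'$. On this event $\ell(A,\B)\ge\Delta^2-o(1)$ as $\varepsilon\to0$, by the hypothesis and the uniform continuity of $\ell$ on compact sets. Taking $u=1$ in \eqref{eq:kset},
\[
\kset(\pi,\ell)\ge(\Delta^2-o(1))\frac{(1-\theta)^N}{\log(1/\theta)}=(\Delta^2-o(1))\,g_N(\theta).
\]
We use this twice, noting that $g_N(1/N)\ge1/(4\log N)$.
\begin{itemize}
\item With $\Delta=r$ and $\theta=1/N$ we have $\lambda_r=1$, so $\pi\in\mathcal P$. The limit of the bound is at least $r^2/(4\log N)$.
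\item With $\Delta=D$, $\theta=\max\{\lambda,1/N\}$, and $2\varepsilon\le r$ we have $\lambda_r\ge\theta\ge\lambda$, so $\pi\in\mathcal P$. The limit of the bound is at least $D^2g_N(\lambda)/4$.
\end{itemize}
The larger of these two numbers is at least $R/8$.

\emph{Part (b).} Fix $A,u$ as in \eqref{eq:kset} and $t>0$, and put $\theta=\pi(A^{\sqrt t})$. The set $A$ meets the support, so $\theta\ge\lambda_{\sqrt t}$, and $\theta=1$ if $t\ge D^2$. Since $\ell\le\ell_N$, we have $H_A(t)\ge1-(1-\theta)^N$. In particular, the integrand in \eqref{eq:kset} vanishes for $t\ge D^2$. We claim that
\begin{equation}
[u-H_A(t)]_+\le18\,g_N(\theta)\,\kl(u\|\pi(A)).
\label{eq:level}
\end{equation}
We may assume $u>1-(1-\theta)^N$. Then $\pi(A)\le\theta<u$, so $\kl(u\|\pi(A))\ge\kl(u\|\theta)$, and Lemma~\ref{lem:kl} applies with $w=\theta$.

Suppose $\theta\le1/2$. Put $n=\min\{N,1/\theta\}$ and $x=u/\theta$. From $(1-\theta)^N\le1/(1+N\theta)$ we get $x\ge N/(1+N\theta)\ge n/2$. Since also $x\ge3/2$, we have $x^3\ge n$. The lemma gives $\kl(u\|\theta)\ge u\log n/18$. Moreover,
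\[
u-H_A(t)\le u-1+(1-\theta)^N\le u(1-\theta)^N,
\]
and \eqref{eq:level} follows. If $\theta>1/2$, then
\[
u-H_A(t)\le(1-\theta)^N\le2^{1-N}(1-\theta)\le14\cdot2^{-N}\kl(u\|\theta),
\]
and \eqref{eq:level} follows from $g_N(1/2)\ge2^{-N}$.

Integrating \eqref{eq:level} gives $\kset\le18\int_0^{D^2}g_N(\lambda_{\sqrt t})\,dt$. Theorem~\ref{thm:main} then gives \eqref{eq:integral}. For $\pi\in\mathcal P$, bound the integrand by $1/\log N$ for $t<r^2$ and by $g_N(\lambda)$ for $t\ge r^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:t2}}

We use two published facts about a probability measure $\pi$ with a density on $\R^d$. First, the inequality $W_2^2(\cdot,\pi)\le\kappa_1\KL(\cdot\|\pi)$ implies $C_P\le\kappa_1/2$ \citep{otto2000,bobkov2001}. Second, $W_2(\nu,\pi)\le2\|\nu-\pi\|_{\dot H^{-1}(\pi)}$, where the norm is the supremum of $\int f\,d(\nu-\pi)$ over $f$ with $\int\|\nabla f\|^2d\pi\le1$ \citep[Theorem 1]{peyre2018}. By Cauchy--Schwarz, the second fact gives
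\begin{equation}
W_2^2(h\pi,\pi)\le4C_P\int(h-1)^2d\pi
\label{eq:chi}
\end{equation}
for every bounded probability density $h$ with respect to $\pi$, provided $C_P<\infty$.

\begin{proof}
For the penalty $\ell_2$ we have $H_A(t)=1-(1-\pi(A^{\sqrt t}))^2$. Throughout, $w=\pi(A)>0$.

\emph{Step 1: $\Gamma\le7\kappa_2$.}
Suppose $\theta=\pi(A^r)\le1/2$, and take $u=\min\{1,3\theta\}$. For $t\le r^2$ we have $u-H_A(t)\ge u-2\theta+\theta^2\ge\theta/2$. Also,
\[
\kl(u\|w)\le u\log\frac uw\le3\theta\log\frac{3\theta}w\le(3\log3)\,\theta\Big(1+\log\frac\theta w\Big).
\]
Since $6\log3<7$, the definition \eqref{eq:kset} gives $\kappa_2\ge\kset\ge\Gamma/7$.

\emph{Step 2: $\kappa_2\le2^{12}\Gamma$.}
Assume $\Gamma<\infty$. It is positive, as one sees by taking $A$ to be a small ball around a point of the support. By definition,
\begin{equation}
\pi(A^r)>\tfrac12\quad\text{or}\quad\pi(A^r)\ge w\,e^{r^2/\Gamma-1}.
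\label{eq:grow}
\end{equation}
Suppose $w>1/2$, and let $Z=\{x:\operatorname{dist}(x,A)\ge r\}$. For $\rho<r$ the set $Z^\rho$ is disjoint from $A$, so it has mass at most $1-w<1/2$. Applying \eqref{eq:grow} to $Z$, if it has positive mass, and letting $\rho\uparrow r$ gives
\begin{equation}
1-\pi(A^r)\le(1-w)\,e^{1-r^2/\Gamma}\qquad\text{when }w>\tfrac12 .
\label{eq:tail}
\end{equation}

Fix $A,u$ as in \eqref{eq:kset}, and let $J=\int_0^\infty[u-H_A(t)]_+dt$. If $J>0$, then $u>H_A(0)=2w-w^2$, so Lemma~\ref{lem:kl} applies. When $w>1/2$, \eqref{eq:tail} gives
\[
J\le(1-w)\int_0^\infty\big(1-\pi(A^{\sqrt t})\big)dt\le e\,\Gamma(1-w)^2\le10\,\Gamma\,\kl(u\|w).
\]
When $w\le1/2$, put $L=\log(u/w)>2/5$ and $\rho^2=\Gamma(1+L)$. If $\pi(A^\rho)\ge u$, then $J\le u\rho^2$. Otherwise \eqref{eq:grow} gives $1/2<\pi(A^\rho)<u$. For $t\ge4\rho^2$ the set $A^{\sqrt t}$ contains $(A^\rho)^{\sqrt t/2}$, so \eqref{eq:tail} gives $1-\pi(A^{\sqrt t})\le\frac12e^{1-t/(4\Gamma)}$. Hence $J\le4u\rho^2+2e\Gamma$, with $u>1/2$. In both cases,
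\[
J\le u\Gamma(4+4L+4e)\le42\,u\Gamma L\le252\,\Gamma\,\kl(u\|w).
\]
Thus $\kset\le252\,\Gamma$, and Theorem~\ref{thm:main} gives $\kappa_2\le2^{12}\Gamma$.

\emph{Step 3: the bounds on $\kappa_1$.}
The lower bound follows from $\ell_2\le\ell_1$ and the first fact above. For the upper bound, assume $\kappa_2$ and $C_P$ are finite, and let $\nu=h\pi$ have $K=\KL(\nu\|\pi)<\infty$. Couple $a\sim\nu$ with $(b_1,b_2)\sim\pi^2$ so that the nearer reference $b^*$ satisfies $\E\|a-b^*\|^2\le\kappa_2K$. Since $b^*\in\{b_1,b_2\}$, its law is at most $2\pi$.

Set $a'=a$ with probability $\min\{1,2/h(a)\}$, and $a'=b^*$ otherwise. The law $\nu'$ of $a'$ satisfies $W_2^2(\nu,\nu')\le\kappa_2K$. Its density with respect to $\pi$ is $h'=\min\{h,2\}+f$, where $0\le f\le2$ and $\int f\,d\pi=\int[h-2]_+d\pi$. Therefore
\[
\int(h'-1)^2d\pi\le\int\Big(2(\min\{h,2\}-1)^2+4[h-2]_+\Big)d\pi .
\]
Let $\varphi(x)=x\log x-x+1$, so that $K=\int\varphi(h)\,d\pi$. On $(0,2]$ we have $\varphi''\ge1/2$, and hence $\varphi(x)\ge(x-1)^2/4$ on $[0,2]$. For $x\ge2$, convexity gives $\varphi(x)\ge1/4+(x-2)/2$. The last integrand is thus at most $8\varphi(h)$, and \eqref{eq:chi} gives $W_2^2(\nu',\pi)\le32C_PK$. By the triangle inequality,
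\[
W_2^2(\nu,\pi)\le2W_2^2(\nu,\nu')+2W_2^2(\nu',\pi)\le(2\kappa_2+64C_P)K. \qedhere
\]
\end{proof}

\end{document}
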